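\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\Qg}{Q^{\mathit{gap}}}

\title{Short Proofs for Minimax Regret Planning in\\ Uncertain Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that does not know which Markov Decision Process (MDP) it faces may seek the policy whose largest regret is smallest.
Rigter, Lacerda and Hawes showed that regret obeys a Bellman equation, and bounded the error made when an adversary may switch models inside that equation.
We give short, self-contained proofs of both results.
The equation follows from one subtraction, familiar from reward shaping.
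Our main observation is that the same subtraction, performed with the lower envelope of the optimal value functions, also proves the error bound.
This replaces a long perturbation calculation by a single inequality and, for nonnegative costs, halves two of the three terms in the bound.
We also derive the guarantees for options, and give a three-state counterexample to the exactness claim that those authors later withdrew.
\end{abstract}

\section{Introduction}
An Uncertain MDP (UMDP) describes a planning problem by listing several candidate models.
In each model, the \emph{regret} of a policy is the amount by which its expected cost exceeds the optimum for that model.
A \emph{minimax regret} policy makes the largest of these excesses as small as possible.

\citet{rigter2021}, henceforth RLH, brought dynamic programming to this objective for Stochastic Shortest Path (SSP) problems.
Their central result is the regret Bellman equation (their Proposition~1), which expresses regret as an accumulated sum of one-step gaps.
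Their algorithm plays a game over these gaps against an adversary who may switch models.
Their Proposition~3 extends the central result to that game: the accumulated gap still equals the maximum regret, up to an explicit error.
Propositions~4 and~5 concern adversaries who switch less often.
Proposition~2, which claimed exactness for independent uncertainties, was withdrawn in a corrigendum.

In this work, we reprove all four surviving results, keeping the numbering of RLH and assuming none of their propositions.
Our contributions are:
\begin{itemize}
\item A proof of the regret Bellman equation, including uniqueness and convergence, with no unrolling of nested sums.
\item A proof of the error bound by the same subtraction. For nonnegative costs it improves the bound from $(\delta_C+2\delta_{V^*}+2\delta_TC_{max}H)H$ to $(\delta_C+\delta_{V^*}+\delta_TC_{max}H)H$.
\item Direct proofs of the results on options, and an explicit counterexample to the withdrawn claim.
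\end{itemize}
The first item is simpler than the proof of RLH, but it uses classical ideas, and we do not claim that it improves substantially on them.
The second item is, to our knowledge, new and simpler than any earlier proof.

\section{Related Work}
For a single MDP, the regret Bellman equation is an instance of potential-based shaping \citep{ng1999}, with the optimal value function as the potential.
We take from that work the idea of subtracting a potential from a Bellman equation.
In summed form, the equation is a case of the performance difference lemma \citep{kakade2002}, whose telescoping proof we use for options.
That form is routine in gap-dependent analyses of reinforcement learning (e.g.\ \citealp{he2021}).
Convergence of policy evaluation for proper policies is also classical \citep{bertsekas1991}.

These results concern a fixed model.
When the model changes along a trajectory, so does the potential, and the gaps no longer telescope.
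The closest work is RLH (see also \citealp{rigter2023}), who handle this by expanding every term around the model of largest regret.
We instead use one potential for all models.
Two standard devices then finish the proof: comparing transition functions in total variation, as in the simulation lemma \citep{kearns2002}, and multiplying a one-step residual by the expected time to the goal (e.g.\ \citealp{hansen2011}).

Sample-based minimax regret planning was developed by \citet{ahmed2013}.
Evaluating maximum regret is hard even for independent uncertainties \citep{ghavamzadeh2016,engelen2026}.
\citet{lutz2026} give an exact branch-and-bound method for deterministic stationary policies, and use the RLH algorithm as an approximate baseline.

\section{Preliminaries}
\begin{definition}
An SSP MDP $(S,s_0,A,C,T,G)$ has finite state and action sets $S$ and $A$, an initial state $s_0$, real costs $C(s,a,s')$, transition probabilities $T(s,a,s')$, and a set $G$ of absorbing, cost-free goal states.
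\end{definition}
Let $\bar C(s,a)$ be the expected one-step cost, and let $\tau$ be the first time at which the state lies in $G$.
For $f:S\to\mathbb R$, write $Tf(s,a)=\sum_{s'}T(s,a,s')f(s')$.
A policy is \emph{proper at $s$} if $\tau<\infty$ almost surely from $s$, and \emph{proper} if this holds for every $s$.
We write $V^h(s,\pi)$ for the expected cost of the first $h$ steps and $V(s,\pi)$ for its limit.
As in RLH, some policy is proper, and $V(s,\pi)=\infty$ wherever $\pi$ is improper.
The optimal value $V^*(s)=V(s,\pi^*)$ is finite and vanishes on $G$.
The value of a stationary proper policy is characterised by
\begin{equation}\label{eq:bellman}
V(s,\pi)=\sum_a\pi(s,a)\Big[\bar C(s,a)+\sum_{s'}T(s,a,s')V(s',\pi)\Big],
\end{equation}
with value zero on $G$. RLH take this equation as the definition of $V$.

\begin{definition}
The regret of a policy and the gap of an action are
\[
\reg(s,\pi)=V(s,\pi)-V^*(s),\qquad
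\Qg(s,a)=\bar C(s,a)+TV^*(s,a)-V^*(s).
\]
\end{definition}
Gaps vanish on $G$. They are nonnegative, because playing $a$ and then $\pi^*$ cannot beat $\pi^*$.

\paragraph{Uncertain MDPs}
Model uncertainty is given by a finite list of samples.

\begin{definition}
An SSP UMDP is a finite set $\xi$ of samples $\xi_q=(C_q,T_q)$, each defining an SSP MDP on the same $S,s_0,A,G$.
Its uncertainties are independent if $\xi$ is a Cartesian product, over state-action pairs, of the possible costs and transition distributions.
\end{definition}
A subscript $q$ marks a quantity computed in sample $\xi_q$.

\begin{problem}\label{prob:true}
Find a policy minimising $\max_q\reg_q(s_0,\pi)$.
\end{problem}

\section{Regret Bellman Equation}
We begin with a single MDP. The policy may be stochastic, and the costs may have either sign.

\begin{proposition}[Regret Bellman Equation]\label{prop:bellman}
For a stationary proper policy $\pi$, the function $\reg(\cdot,\pi)$ is the unique solution of
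\begin{equation}\label{eq:regret}
r(s)=\sum_a\pi(s,a)\big[\Qg(s,a)+Tr(s,a)\big],\qquad r=0\text{ on }G.
\end{equation}
Iterating this recursion from any function that vanishes on $G$ converges to $\reg(\cdot,\pi)$.
\end{proposition}

\begin{proof}
Index vectors by $S\setminus G$.
Let $c$, $g$ and $P$ be the averages of $\bar C$, $\Qg$ and $T$ over the action chosen by $\pi$, and let $v=V(\cdot,\pi)$.
Eq.~\ref{eq:bellman} reads $v=c+Pv$, and the definition of the gap reads $V^*+g=c+PV^*$.
Subtracting,
\[
v-V^*=g+P(v-V^*),
\]
which is Eq.~\ref{eq:regret}.
Each iteration therefore multiplies the difference from $v-V^*$ by $P$.
Row $s$ of the nonnegative matrix $P^h$ sums to $\Pr_s(\tau>h)$, which tends to zero because $\pi$ is proper.
So the iterates converge to $v-V^*$.
Any solution equals all of its iterates, and hence equals $v-V^*$.
\end{proof}

Starting from zero, the iterates are $\sum_{t<h}P^tg$. Thus
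\begin{equation}\label{eq:sum}
\reg(s_0,\pi)=\E\sum_{t\ge0}\Qg(s_t,a_t).
\end{equation}

\section{Minimax Regret Optimisation}
In this section, the sample may change from one term of Eq.~\ref{eq:sum} to the next.
At time $t$ the agent picks $a_t$.
An adversary $\sigma^1$, who sees $a_t$ and the history, then picks a sample $q_t$, and $s_{t+1}$ is drawn from $T_{q_t}(s_t,a_t,\cdot)$.
The agent pays
\begin{equation}\label{eq:payoff}
J(\pi,\sigma^1)=\E\sum_{t\ge0}\Qg_{q_t}(s_t,a_t)\in[0,\infty].
\end{equation}
This is the payoff used by the algorithm of RLH, who write its worst case as $\max_{\sigma^1}\reg(s_0,\pi)$.

\begin{problem}\label{prob:game}
Find a policy minimising $\sup_{\sigma^1}J(\pi,\sigma^1)$.
\end{problem}

\subsection{Inexactness for Independent Uncertainties}
The corrigendum of RLH explains why their Proposition~2 fails.
The following instance shows that the two problems can have different solutions, and not only different values.

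\begin{proposition}\label{prop:counter}
There is a three-state UMDP with independent uncertainties in which no solution of Problem~\ref{prob:true} solves Problem~\ref{prob:game}, even if stochastic and history-dependent policies are allowed.
\end{proposition}

\begin{proof}
At $s_0$, action $a$ leads to $s_1$ at cost $0$, and action $b$ leads to the goal at cost $x\in\{0,3\}$.
At $s_1$, both actions lead to the goal, $a$ at cost $2$ and $b$ at cost $y\in\{0,9\}$.
All four pairs $(x,y)$ are samples.
Then $V^*(s_1)=\min(2,y)$ and $V^*(s_0)=\min(x,2,y)$.

Any policy follows the plans $aa$, $b$ and $ab$ with probabilities $\alpha$, $\beta$ and $\gamma$ that do not depend on the sample.
Its regrets in samples $(3,0)$ and $(0,9)$ are $2\alpha+3\beta$ and $2\alpha+9\gamma$.
With weights $\frac34$ and $\frac14$, these average to $2\alpha+\frac94(1-\alpha)$, which exceeds $2$ unless $\alpha=1$.
Plan $aa$ has maximum regret $2$, so it is the only solution of Problem~\ref{prob:true}.

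In the game, the adversary answers $aa$ with sample $(0,9)$ at $s_0$ and sample $(0,0)$ at $s_1$, collecting $2+2=4$.
Plan $b$ never pays more than $3$.
\end{proof}

\subsection{Error Bounds for Dependent Uncertainties}
We now bound the discrepancy for an arbitrary sample set.
Let $\delta_C$, $\delta_T$, $\delta_{V^*}$ and $C_{max}$ satisfy, for all $s$, $a$ and all samples $p$, $q$,
\begin{align*}
|\bar C_q(s,a)-\bar C_p(s,a)|&\le\delta_C, &
\textstyle\sum_{s'}|T_q(s,a,s')-T_p(s,a,s')|&\le2\delta_T,\\
|V_q^*(s)-V_p^*(s)|&\le\delta_{V^*}, &
\bar C_q(s,a)&\le C_{max}.
\end{align*}

\begin{proposition}\label{prop:bound}
Let $\pi$ be stationary, with $\E\tau\le H$ from every state and against every adversary.
Put $L=\max_{q,s,s'}\,[V_q(s,\pi)-V_q(s',\pi)]$. Then
\[
0\le\sup_{\sigma^1}J(\pi,\sigma^1)-\max_q\reg_q(s_0,\pi)\le(\delta_C+\delta_{V^*}+\delta_TL)H.
\]
\end{proposition}

\begin{proof}
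By Eq.~\ref{eq:sum}, the adversary who always plays $q$ collects $\reg_q(s_0,\pi)$. This gives the lower bound.

For the upper bound, let $m(s)=\min_qV_q^*(s)$, and fix a sample $p$ attaining this minimum at $s_0$.
Put $v=V_p(\cdot,\pi)$, $u=v-m$ and $\varepsilon=\delta_C+\delta_{V^*}+\delta_TL$.
For every sample $q$, at every pair $(s,a)$,
\begin{equation}\label{eq:key}
\begin{aligned}
\Qg_q+T_qu&=\bar C_q+T_qv+T_q(V_q^*-m)-V_q^*(s)\\
&\le\bar C_p+T_pv-m(s)+\varepsilon.
\end{aligned}
\end{equation}
Here we used $\bar C_q\le\bar C_p+\delta_C$, $m\le V_q^*\le m+\delta_{V^*}$ and $T_qv\le T_pv+\delta_TL$.
The last holds because one distribution is obtained from the other by moving mass at most $\delta_T$.

The right side of Eq.~\ref{eq:key} does not involve $q$, and by Eq.~\ref{eq:bellman} its average over $a\sim\pi(s,\cdot)$ is $u(s)+\varepsilon$.
Since $u$ and the gaps vanish on $G$, against any adversary we have
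\[
\E\,\Qg_{q_t}(s_t,a_t)\le\E\,u(s_t)-\E\,u(s_{t+1})+\varepsilon\Pr(\tau>t).
\]
Now sum over $t$.
We have $|\E\,u(s_t)|\le\|u\|_\infty\Pr(\tau>t)\to0$ and $\sum_t\Pr(\tau>t)=\E\tau\le H$.
Hence $J(\pi,\sigma^1)\le u(s_0)+\varepsilon H$, and $u(s_0)=\reg_p(s_0,\pi)$ by the choice of $p$.
\end{proof}

If values are nonnegative, as the proof of RLH assumes, then $0\le V_q(s,\pi)\le C_{max}H$ and so $L\le C_{max}H$.
The error is then at most
\[
(\delta_C+\delta_{V^*}+\delta_TC_{max}H)H,
\]
which implies their bound $(\delta_C+2\delta_{V^*}+2\delta_TC_{max}H)H$.
For signed costs with $|\bar C_q|\le C_{max}$ we have $L\le2C_{max}H$, so their bound holds there too.

\paragraph{$n$-Step Options}
RLH weaken the adversary by making it commit to a sample for the duration of an option \citep{sutton1999}.

\begin{definition}
An $n$-step option $o$ runs a policy $\pi^o$ for $n$ steps, or until $G$ is reached.
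This policy may randomise, and may remember its states and random choices since the option began.
The $n$-UMDP has options as its actions.
In sample $q$, its transition function $T_q^o(s,o,\cdot)$ is the law of the state in which $o$ ends, and its cost is
\[
C_q^o(s,o)=V_q^n(s,\pi^o)+T_q^oV_q^*(s,o)-V_q^*(s).
\]
\end{definition}
In each round, a policy $\pi^n$ selects an option based on the current state.
An adversary $\sigma^n$, who sees the option and the history, then selects one sample for the whole round.
The payoff $J$ is still the sum of gaps in Eq.~\ref{eq:payoff}.

\begin{problem}\label{prob:options}
Find $\pi^n$ minimising $\sup_{\sigma^n}J(\pi^n,\sigma^n)$.
\end{problem}

\begin{proposition}\label{prop:options}
Problem~\ref{prob:options} is the problem of minimising worst-case expected cost in the $n$-UMDP, with the sample chosen afresh for each option.
\end{proposition}

\begin{proof}
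Run any policy $\pi$ from $s$ in a fixed sample $q$.
The expected gap at time $t$ is $\E[\bar C_q(s_t,a_t)+V_q^*(s_{t+1})-V_q^*(s_t)]$, so
\begin{equation}\label{eq:block}
\E\sum_{t<h}\Qg_q(s_t,a_t)=V_q^h(s,\pi)+\E\,V_q^*(s_h)-V_q^*(s).
\end{equation}
For $\pi=\pi^o$ and $h=n$, the right side is $C_q^o(s,o)$.
Grouping the nonnegative terms of $J$ into rounds shows that the two games have the same payoff for every pair of strategies.
\end{proof}

\begin{proposition}\label{prop:monotone}
For all $n,k\ge1$ and every $\pi^n$,
\begin{align}
\sup_{\sigma^n}J(\pi^n,\sigma^n)&\ge\max_q\reg_q(s_0,\pi^n),\label{eq:upper}\\
\inf_{\pi^n}\sup_{\sigma^n}J(\pi^n,\sigma^n)&\ge\inf_{\pi^{kn}}\sup_{\sigma^{kn}}J(\pi^{kn},\sigma^{kn}).\label{eq:monotone}
\end{align}
\end{proposition}

\begin{proof}
Let $h\to\infty$ in Eq.~\ref{eq:block} with $s=s_0$.
If the policy is proper at $s_0$ in sample $q$, then $\E\,V_q^*(s_h)\to0$.
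Otherwise both sides tend to infinity, as $V_q^*$ is bounded.
In either case, and for any policy, the adversary who always plays $q$ collects exactly $\reg_q$.
This proves Eq.~\ref{eq:upper}.

Given $\pi^n$, let $\pi^{kn}$ select at each state the option ``follow $\pi^n$ for $k$ rounds''.
Any $\sigma^{kn}$ can be imitated by an $n$-step adversary, who makes the same choices and holds each for $k$ rounds.
The two plays have the same distribution.
So the worst case for $\pi^{kn}$ is at most the worst case for $\pi^n$, which proves Eq.~\ref{eq:monotone}.
\end{proof}

\subsection{Discussion}
\paragraph{Source of the Simplification}
RLH prove the error bound by comparing the game value with the regret function of the worst sample.
This requires perturbing $T$, $V^*$ and the regret together, expanding the products, bounding the transition error twice, and unrolling a recursion for the error.
Eq.~\ref{eq:key} avoids these steps through two choices.
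First, the envelope $m$ lies below every $V_q^*$, so replacing $V_q^*$ by $m$ is free at the current state and costs $\delta_{V^*}$ only at the successor.
Second, the transition error is applied once, to the value of $\pi$, rather than separately to its optimal part and its regret.
With a single sample, $u$ is the regret and Eq.~\ref{eq:key} becomes the subtraction in Proposition~\ref{prop:bellman}.

\paragraph{Hypotheses}
The proof of RLH uses $0\le V_q^*(s)\le V_q(s,\pi)\le C_{max}H$ at every state of the worst sample.
It therefore assumes nonnegative values and reads the bound $H$ as holding from every state, although their statement is silent on both points.
Appendix~A shows that their bound is false if either convention is simply dropped.
Eq.~\ref{eq:monotone} is proved, here as in RLH, for options with memory.

\paragraph{Strategy Classes}
The upper bound in Proposition~\ref{prop:bound} is proved for each adversary separately, and the lower bound uses only constant adversaries.
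The result thus also covers adversaries who are stationary, or who must choose before seeing the action.
It extends to history-dependent $\pi$ if the bound $H$ holds after every path.
In that case, take $v$ to be the remaining cost of $\pi$ in sample $p$ after the current path, take $L$ over paths, and use the limit of Eq.~\ref{eq:block} in place of Eq.~\ref{eq:sum}.
The imitating adversary in Proposition~\ref{prop:monotone} uses memory, and Appendix~B shows that a stationary adversary does as well.

\section{Conclusion}
We have obtained the regret Bellman equation and its error bound from the same subtraction.
Subtracting the optimal value function from the value of a policy gives the equation.
Subtracting the lower envelope of the optimal value functions gives the bound, with smaller constants than before.
The guarantees for options follow by grouping gaps into rounds.
We have not determined whether the new constants are optimal.

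\section{Appendix A: The Conventions in the Error Bound}
Both examples have non-goal states $s_0,s_1,z$, actions $a,b$, and two samples.
The policy always plays $a$.

\paragraph{Negative Values}
From $z$, both actions reach the goal at cost $-1$. All other costs are zero.
Action $b$ leads from $s_0$ and $s_1$ to $z$.
In sample~1, action $a$ leads from $s_0$ to $s_1$ and from $s_1$ to $z$.
In sample~2, it leads from $s_0$ to $z$ and from $s_1$ to the goal.
Both optimal value functions equal $-1$ off $G$, so we may take $\delta_C=\delta_{V^*}=C_{max}=0$, and the RLH bound is zero.
The policy has zero regret at $s_0$ in both samples.
Yet playing sample~1 and then sample~2 gives $J=1$.

\paragraph{A Time Bound from $s_0$ Only}
Fix $0<\eta<1/18$.
Action $b$ reaches the goal from every state at zero cost.
Action $a$ costs $1$ at $z$ and $0$ elsewhere, so both optimal value functions are zero.
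In both samples, $a$ remains at $z$ with probability $1-\eta^2$.
In sample~1 it moves from $s_0$ to $s_1$ with probability $\eta$, and in sample~2 it moves from $s_1$ to $z$ with probability $\eta$.
All remaining probability goes to the goal.

From $s_0$ we have $\E\tau\le1+\eta+\eta^2\eta^{-2}\le3$ against every adversary.
With $H=3$, $\delta_C=\delta_{V^*}=0$, $\delta_T=\eta$ and $C_{max}=1$, the RLH bound would be $18\eta<1$.
Neither sample alone reaches $z$ from $s_0$, so both regrets are zero.
Yet playing sample~1 and then sample~2 gives $J=\eta^2\eta^{-2}=1$.

\section{Appendix B: Stationary Adversaries}
The following argument is standard.
Fix a policy $\pi^n$ that uses finitely many options, for example one that selects a single option in each state, as in the algorithm of RLH.
By Proposition~\ref{prop:options}, the adversary controls a finite MDP with states $(s,o)$, actions $q$ and rewards $C_q^o(s,o)\ge0$.
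For each discount factor $\lambda\in(0,1)$, a finite MDP has a stationary deterministic policy that is optimal from every state among all policies \citep[Section~6.2]{puterman1994}.
There are finitely many stationary deterministic policies, so one of them is optimal along a sequence $\lambda\uparrow1$.
By monotone convergence, it also maximises the undiscounted payoff $J$.

\end{document}
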